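# Procrustes Alignment of Wide Neural Networks at the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hidden layers of a wide network can converge only up to a rotation. Rainbow networks model this by passing each layer to the next through its Procrustes alignment with an infinite-width limit. For width $m$ and activation eigenvalues decaying like $k^{-\alpha}$, the known bound on the squared error is $m^{-(\alpha-1)/(2(2\alpha-1))}$, both for the hidden layers and for the output. This exponent never exceeds $1/4$, and it vanishes as $\alpha\to1$, the regime seen in experiments. We determine the optimal exponents at every fixed depth. Under the original fourth-moment assumption, the hidden layers converge with exponent $(\alpha-1)/(2\alpha-1)$, as Guth, Ménard, Rochette and Mallat suggested they might. The output converges faster and needs no spectral assumption. Up to logarithms, its squared error is $m^{-1/2}$ under fourth moments and $m^{-1}$ for bounded or Gaussian weights. The proof rests on a dimension-free inequality: the Procrustes rotation, which minimises a Frobenius norm, also minimises the operator norm up to a doubly logarithmic factor, and this factor is necessary.

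**Keywords:** rainbow networks, representation alignment, orthogonal Procrustes problem, random features

## 1 Introduction

Independently initialised wide networks have different weights but similar hidden representations (Kornblith et al., 2019). The similarity is commonly measured by rotating one representation onto the other in the least-squares sense, which is the orthogonal Procrustes problem (Williams et al., 2021). It is tested by feeding the aligned layer of one network into the remaining layers of the other (Bansal et al., 2021).

Guth, Ménard, Rochette and Mallat (2024) turned such alignments into a probabilistic model of trained networks. In their *rainbow network*, the neurons of each layer are independent samples from a fixed distribution, rotated by the Procrustes alignment of the preceding layer. They proved convergence to a deterministic limit as the width grows, and tested the model on image classifiers.

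The rate of this convergence has remained open. There are two errors to consider, and Table 1 lists the bounds on both.

| Result | Weights | Hidden layers | Output | Output bound needs spectral decay |
|---|---|---|---|---|
| Guth et al. (2024) | four moments | $\frac{\alpha-1}{2(2\alpha-1)}$ | $\frac{\alpha-1}{2(2\alpha-1)}$ | yes |
| This paper (Thms. 2, 3) | four moments | $\frac{\alpha-1}{2\alpha-1}$, optimal | $\frac12$, optimal | no |
| This paper (Thms. 2, 3) | bounded | $\frac{\alpha-1}{\alpha}$, optimal | $1$, optimal | no |
| This paper (Thm. 2) | Gaussian, finite trace | $\frac{\alpha-1}{\alpha}$ | $1$ | no |
| This paper (Thm. 4) | standard initialisation, smooth activation | – | $1$ | no |

*Table 1. An entry $a$ means that the squared error is at most of order $m^{-a}$, up to logarithms. Eigenvalues decay like $k^{-\alpha}$, and outputs are linear readouts of bounded norm. "Optimal" refers to the worst case under the assumptions of the row.*

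**Convergence of the hidden layers.** The least-squares alignment error is the Bures–Wasserstein distance between two kernel operators. Guth et al. bound it through the mean-square distance of the kernels, which gives the first row of the table. By comparison with random-feature kernel PCA (Sriperumbudur and Sterge, 2022), they suggest that the exponent might be improved to $(\alpha-1)/(2\alpha-1)$. General perturbation bounds for the Procrustes problem do not decide this, since they involve the dimension or the smallest singular value (Arias-Castro et al., 2020; Maystre et al., 2025).

**Convergence of the output.** The known output bound is deduced from the hidden-layer bound and has the same exponent. The spectra measured by Guth et al. have $\alpha$ close to one, and at $\alpha=1.1$ the guarantee is $m^{-1/24}$.

Random features approximate a function of bounded kernel norm with squared error $1/m$ (Rahimi and Recht, 2008; Bach, 2017), and there are deep versions of this construction (Chen, 2024). These results choose the coefficients for the purpose of approximating that function. A rainbow network has no such freedom. All its coefficients pass through one rotation, which was selected for a different objective, and Procrustes rotations are in general not optimal in other norms (Cape, 2020).

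> Two questions are therefore open. Is the suggested exponent the right one for the hidden layers? And does slow convergence of the hidden layers force slow convergence of the function that the network computes?

**Contribution.** We answer yes to the first question and no to the second. Suppose that the weights have $q>2$ moments, and put $\gamma=1-2/q$. At any fixed depth, the output converges with exponent $\gamma$, whatever the spectrum and the input dimension. A hidden layer converges with the exponent $\eta$ given by
$$\frac1\eta=\frac1\gamma+\frac1{\alpha-1},$$
and only the spectrum of that layer matters. ReLU networks show that neither exponent can be improved. We also treat the standard Gaussian initialisation, the alignment of two finite networks with each other, and alignments computed from finitely many inputs. The main tool is a deterministic operator-norm bound for the Procrustes rotation (Proposition 1).

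Section 2 defines the networks and the errors. Section 3 states the results and outlines the argument, and Section 4 discusses what remains open. The appendices contain the proofs.

## 2 Preliminaries and notes on the known bound

**Notation.** All Hilbert spaces are real and separable. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. The input $x$ has law $P$ on a Hilbert space $H_0$. The symbol $\mathbb E_x$ averages over $x$, and $\mathbb E$ over the network.

A *feature map* is an element $u\in L^2(P;H)$. It defines an operator
$$[u]:H\to L^2(P),\qquad [u]v=\langle v,u(\cdot)\rangle .$$
Then $T_u=[u][u]^*$ is the integral operator of the kernel $k_u(x,x')=\langle u(x),u(x')\rangle$. Its nonzero eigenvalues are those of $\mathbb E_x[u(x)\otimes u(x)]$. We use two norms:
$$\|u\|_2^2=\|[u]\|_{\rm HS}^2=\mathbb E_x\|u(x)\|^2,\qquad
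\|u\|_{\rm op}^2=\|[u]\|_{\rm op}^2=\sup_{\|v\|\le1}\mathbb E_x\langle v,u(x)\rangle^2 .$$

### 2.1 Rainbow networks and their infinite-width limit

The following two definitions are those of Guth et al. (2024).

**Definition 1 (infinite-width rainbow network).** Fix an activation $\sigma$ and put $\phi_0(x)=x$. For $j=1,\dots,J$, let $\pi_j$ be a probability measure on $H_{j-1}$. Let $\phi_j$ be a feature map with values in an infinite-dimensional space $H_j$ such that
$$\langle\phi_j(x),\phi_j(x')\rangle=\int\sigma(\langle w,\phi_{j-1}(x)\rangle)\,\sigma(\langle w,\phi_{j-1}(x')\rangle)\,d\pi_j(w).$$
The output with readout $\theta\in H_J$ is $f_\theta=\langle\theta,\phi_J\rangle$. The eigenvalues of $T_{\phi_j}$ are denoted $\lambda_{j,1}\ge\lambda_{j,2}\ge\cdots$.

**Definition 2 (alignment and finite-width network).** Let $u'$ take values in $\mathbb R^m$ and $u$ in a space $H$ of dimension at least $m$. A *Procrustes alignment* of $u'$ to $u$ is a linear isometry $A:\mathbb R^m\to H$ that minimises $\|Au'-u\|_2$.

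Given widths $m_1,\dots,m_J$, draw independent weights $w_{j,i}\sim\pi_j$. Put $\psi_0(x)=x$ and
$$\hat\phi_j(x)=m_j^{-1/2}\big(\sigma(\langle w_{j,i},\psi_{j-1}(x)\rangle)\big)_{i\le m_j},\qquad \psi_j=A_j\hat\phi_j ,$$
where $A_j$ is a Procrustes alignment of $\hat\phi_j$ to $\phi_j$. Ties are broken by any measurable rule that depends on the first $j$ layers. The output is $\hat f_\theta=\langle\theta,\psi_J\rangle$.

This is an ordinary finite network whose weights in layer $j\ge2$ are $A_{j-1}^*w_{j,i}$. We write $e_j=\psi_j-\phi_j$. The error of hidden layer $j$ is $\|e_j\|_2^2$, while
$$\sup_{\|\theta\|\le1}\mathbb E_x\big(\hat f_\theta(x)-f_\theta(x)\big)^2=\|e_J\|_{\rm op}^2. \tag{1}$$

### 2.2 Two distances between kernels

**Definition 3.** For positive semi-definite trace-class operators $T,T'$, let
$$d_B(T,T')^2=\operatorname{tr}T+\operatorname{tr}T'-2\|T^{1/2}T'^{1/2}\|_1,$$
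$$d_H(T,T')=\sup_{\|g\|=1}\big|\langle g,Tg\rangle^{1/2}-\langle g,T'g\rangle^{1/2}\big| .$$
For feature maps we abbreviate $d_B(u,u')=d_B(T_u,T_{u'})$, and likewise for $d_H$.

The first is the Bures–Wasserstein distance. The second is the Hausdorff distance in $L^2(P)$ between the unit balls of the two reproducing kernel Hilbert spaces. Neither changes when an isometry is applied to a feature map. Their properties are collected in Appendix A. In particular,
$$\|e_j\|_2=d_B(\hat\phi_j,\phi_j),\qquad \|e_j\|_{\rm op}\ge d_H(\hat\phi_j,\phi_j). \tag{2}$$

### 2.3 The known bound and its dependence on the spectrum

**Assumption 1.** There are $K,M\ge1$ and $q\in(2,\infty]$ such that:

1. $\sigma$ is $K$-Lipschitz, $|\sigma(0)|\le K$ and $\mathbb E_x\|x\|^2\le K^2$.
2. Under each $\pi_j$, the variable $\|w\|$ has $L^2$ norm at most $K$ and $L^q$ norm at most $M$.

Throughout, $\gamma=1-2/q$ and $m=\min_jm_j\ge16$.

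**Theorem 1 (Guth et al., 2024).** *Let Assumption 1 hold with $q=4$, and suppose that $\lambda_{j,k}=O(k^{-\alpha})$ in every layer, with $\alpha>1$. Then $\mathbb E\|e_j\|_2^2$ and $\mathbb E\,\mathbb E_x(\hat f_\theta-f_\theta)^2$ are $O\big(m^{-(\alpha-1)/(2(2\alpha-1))}\big)$.*

Any bound on $\|e_j\|_2^2$ must depend on the spectrum, because a layer of rank $m_j$ has error at least $\sum_{k>m_j}\lambda_{j,k}$. This obstruction does not apply to (1).

## 3 From Least-Squares Alignment to Convergence of Every Readout

We carry the operator norm of the error through the layers. Figure 1 shows one step of the induction.

$$\|e_j\|_{\rm op}\ \overset{\text{Prop. 1}}{\lesssim}\ d_H(\hat\phi_j,\phi_j)\ \overset{\text{Lemma 2}}{\lesssim}\ \|e_{j-1}\|_{\rm op}+d_H(\tilde\phi_j,\phi_j)\ \overset{\text{Lemma 1}}{\lesssim}\ \|e_{j-1}\|_{\rm op}+m^{-\gamma/2}$$

*Figure 1. Roadmap. The inequalities hold in mean square, up to logarithms. The auxiliary layer $\tilde\phi_j$ applies the sampled neurons to the exact input $\phi_{j-1}$.*

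**Theorem 2 (main result).** *Let Assumption 1 hold, and put*
$$\varepsilon_m=M^2\Big(\frac{\log m}{m}\Big)^{\gamma}(\log\log m)^{2J}.$$
*There is a constant $C$, depending only on $K$ and $J$, such that for all $j\le J$ and all integers $N\ge1$,*
$$\mathbb E\|e_j\|_{\rm op}^2\le C\varepsilon_m, \tag{3}$$
$$\mathbb E\|e_j\|_2^2\le C\Big(\varepsilon_m+M^2\Big(\frac N{m_j}\Big)^{\gamma}+\sum_{k>N}\lambda_{j,k}\Big). \tag{4}$$
*In particular, $\mathbb E\sup_{\|\theta\|\le1}\mathbb E_x(\hat f_\theta-f_\theta)^2\le C\varepsilon_m$.*

Bounded weights have $\gamma=1$. Gaussian weights satisfy Assumption 1 with $M=O(K\sqrt q)$ for every finite $q$. Since $C$ does not depend on $q$, the choice $q=2\log m$ gives them the output error $O\big(m^{-1}\log^2m\,(\log\log m)^{2J}\big)$.

For $\alpha\ge1$ define
$$\eta=\frac{\gamma(\alpha-1)}{\gamma+\alpha-1}.$$

**Corollary 1 (power-law spectra).** *Under Assumption 1, suppose that $\lambda_{j,k}\le\Lambda k^{-\alpha}$ for one layer $j$ and some $\alpha>1$. Then $\mathbb E\|e_j\|_2^2\le C'm^{-\eta}$, where $C'$ depends only on $K,J,M,q,\Lambda,\alpha$. For $q=4$ the exponent is $(\alpha-1)/(2\alpha-1)$.*

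Both exponents are optimal, already with one hidden layer.

**Theorem 3 (lower bounds).** *Let $q\in(2,\infty]$, $\alpha\ge1$ and $m\ge16$. Consider ReLU networks with $J=1$, finite-dimensional inputs of norm one, $\|w\|$ of $L^q$ norm at most one, and $\lambda_{1,k}\le k^{-\alpha}$.*

1. *For one such network and a unit vector $\theta$, we have $\mathbb E\,\mathbb E_x(\hat f_\theta-f_\theta)^2\ge m^{-\gamma}/4$.*
2. *For another, $\mathbb E\inf_A\|A\hat\phi_1-\phi_1\|_2^2\ge c\,m^{-\eta}/\log^3m$. Here $c>0$ is absolute and the infimum runs over all linear maps.*

The two errors can be exponentially far apart. For $\alpha=1$ and $q=\infty$, the second network has hidden-layer error at least $c/\log^3m$. By Theorem 2, its output error is of order $1/m$ up to logarithms.

The standard initialisation does not satisfy Assumption 1, because its weight covariance has a trace that grows with the width. For smooth activations the same rate nevertheless holds. Given a feature map $u$ with values in $H$, let $\mathcal W$ be an isonormal Gaussian process on $H$, and put
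$$\Gamma(u)(x)=\sigma\big(\mathcal W(u(x))\big).$$
This is a feature map with values in the $L^2$ space of $\mathcal W$. Iterating $\Gamma$ produces the neural network Gaussian process kernels.

**Theorem 4 (standard initialisation).** *Let $\sigma$ and $\sigma'$ be $K$-Lipschitz, with $|\sigma(0)|\le K$. Let the inputs be finite-dimensional with $\|x\|\le K$. Starting from $\hat\phi_0(x)=\phi_0(x)=x$, put*
$$\hat\phi_j=m_j^{-1/2}\sigma(W_j\hat\phi_{j-1}),\qquad \phi_j=\Gamma(\phi_{j-1}),$$
*where the matrices $W_j$ have independent $\mathcal N(0,1)$ entries. If $A_j$ is a Procrustes alignment of $\hat\phi_j$ to $\phi_j$, then for $j\le J$,*
$$\mathbb E\|A_j\hat\phi_j-\phi_j\|_{\rm op}^2\le C(K,J)\,\frac{\log^2m\,(\log\log m)^{2J}}{m}. \tag{5}$$

In experiments the limit is not available, and alignments are computed from data. The next two corollaries address these points.

**Corollary 2 (two finite networks).** *Let $\hat\phi_j,\hat\phi_j'$ come from two copies of the network in Theorem 2, or of the network in Theorem 4. Let the orthogonal matrix $O$ be a Procrustes alignment of $\hat\phi'_j$ to $\hat\phi_j$. Then $\mathbb E\|O\hat\phi_j'-\hat\phi_j\|_{\rm op}^2$ obeys the bound (3) or (5), respectively, with a larger constant.*

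**Corollary 3 (alignment from $n$ inputs).** *Let Assumption 1 hold with $q=\infty$, and let $\|x\|\le K$. Suppose that all alignments are computed with the empirical measure of the same $n\ge2$ independent inputs. For $\|\theta\|\le1$, the population error satisfies*
$$\mathbb E\,\mathbb E_x(\hat f_\theta-f_\theta)^2\le C(K,J,M)\Big(\varepsilon_m+\frac{\log^3n}{n}\Big).$$

### 3.1 Proof Sketch

We state the three steps of Figure 1 and then combine them. The remaining proofs are in Appendix B, except that of Theorem 4, which is in Appendix C.

**The Procrustes rotation in operator norm.** The inequality in (2) can almost be reversed.

**Proposition 1.** *Let $A$ be a Procrustes alignment of $u'$ to $u$. If $\delta>0$ and $\delta\ge d_H(u,u')$, then*
$$\|Au'-u\|_{\rm op}\le84\,\delta\,\Big(2+\log_2\log_2\Big(2+\frac{\|u\|_{\rm op}}{\delta}\Big)\Big). \tag{6}$$
*The order $\delta\log\log(1/\delta)$ is attained along a sequence of examples with $\delta\to0$ and $\|u\|_{\rm op}\le1$.*

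Every isometry has operator-norm error at least $d_H(u,u')$. So (6) compares the Procrustes rotation with the best possible one, with no dependence on the dimension or on small singular values.

The optimality condition for $A$ is quadratic in the error when it is expanded around $u$. We expand around the midpoint of $u$ and $Au'$, where it becomes a linear equation. That equation bounds every off-diagonal corner of the error in the singular basis of the midpoint. There are $O(\log(1/\delta))$ relevant dyadic scales, and the Rademacher–Menshov halving argument assembles the corners at a cost logarithmic in their number.

The same mechanism underlies the bounds on triangular truncation of Kwapień and Pełczyński (1970), and our example follows their use of the Hilbert matrix. Aleksandrov and Peller (2011) found an analogous double logarithm for the operator absolute value.

**Sampling one layer.** Neurons that receive the exact input are independent, so their kernel operator is a sample covariance.

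**Lemma 1.** *Let $\xi,\xi_1,\dots,\xi_m$ be independent and identically distributed in a Hilbert space, with $m\ge16$, and let $\|\xi\|$ have $L^q$ norm at most $M$. Put $T=\mathbb E[\xi\otimes\xi]$ and $\hat T=m^{-1}\sum_i\xi_i\otimes\xi_i$. With an absolute constant $C$,*
$$\mathbb E\,d_H(\hat T,T)^2\le CM^2\Big(\frac{\log m}m\Big)^\gamma, \tag{7}$$
$$\mathbb E\,d_B(\hat T,T)^2\le C\Big(M^2\Big(\frac Nm\Big)^\gamma+\sum_{k>N}\lambda_k(T)\Big)\qquad(N\ge1). \tag{8}$$

For (7) we apply the argument of Rudelson (1999) to regularised covariances, which are standard in the analysis of random features (Bach, 2017; Rudi and Rosasco, 2017). For (8) we compare $\hat T^{1/2}$ with $T^{1/2}$, as do Basteri and Trevisan (2024) and Wiederhold et al. (2026). Their estimate divides by the square root of the smallest positive eigenvalue. Applying it to each eigenvector separately removes that factor.

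**Propagation.** Define
$$\tilde\phi_j(x)=m_j^{-1/2}\big(\sigma(\langle w_{j,i},\phi_{j-1}(x)\rangle)\big)_{i\le m_j}.$$
A neuron reads one linear functional of the preceding layer, so only the operator norm of the incoming error affects it.

**Lemma 2.** *Under Assumption 1, $\mathbb E\|\hat\phi_j-\tilde\phi_j\|_2^2\le K^4\,\mathbb E\|e_{j-1}\|_{\rm op}^2$.*

**Completing the proof of Theorem 2.** Here $C$ depends only on $K$ and $J$. The function $\xi=\sigma(\langle w,\phi_{j-1}(\cdot)\rangle)$ satisfies
$$\|\xi\|_{L^2(P)}\le K+K\|w\|\,\|\phi_{j-1}\|_2 .$$
By induction $\|\phi_j\|_2\le C$, and $\|\xi\|_{L^2(P)}$ has $L^q$ norm at most $CM$ under $\pi_j$. Lemma 1 therefore applies with $T=T_{\phi_j}$ and $\hat T=T_{\tilde\phi_j}$.

Put $\delta_j=d_H(\hat\phi_j,\phi_j)+m^{-1/2}$. Since $\|\phi_j\|_{\rm op}/\delta_j\le C\sqrt m$, Proposition 1 gives, for every realisation,
$$\|e_j\|_{\rm op}\le C\,\delta_j\log\log m. \tag{9}$$
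The triangle inequality gives $d_H(\hat\phi_j,\phi_j)\le\|\hat\phi_j-\tilde\phi_j\|_2+d_H(\tilde\phi_j,\phi_j)$. By Lemma 2 and (7),
$$\mathbb E\delta_j^2\le C\big(\mathbb E\|e_{j-1}\|_{\rm op}^2+a_m\big),\qquad a_m=M^2\Big(\frac{\log m}m\Big)^\gamma. \tag{10}$$
As $e_0=0$, induction on (9) and (10) yields
$$\mathbb E\delta_j^2\le Ca_m(\log\log m)^{2j-2}. \tag{11}$$
Together with (9), this proves (3). Finally, by (2),
$$\|e_j\|_2\le\|\hat\phi_j-\tilde\phi_j\|_2+d_B(\tilde\phi_j,\phi_j).$$
Lemma 2 and (3) bound the first term, and (8) bounds the second. This proves (4). ∎

## 4 Discussion

Under a slowly decaying spectrum, the alignment error of a wide layer is large in total but small in every single direction. The following layer is sensitive only to the second quantity. A sizeable Procrustes distance is therefore compatible with two layers being nearly interchangeable.

**Beyond random weights.** Proposition 1 makes no probabilistic assumption, and
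$$d_H(u,u')^2\le\|T_u-T_{u'}\|_{\rm op}\le\|k_u-k_{u'}\|_{L^2(P\otimes P)}.$$
Suppose that two representations of bounded norm have kernels within a small distance $\kappa$ in $L^2(P\otimes P)$. Their Procrustes rotation then transfers every unit readout with squared error $O(\kappa(\log\log\frac1\kappa)^2)$, in any dimension. This applies to trained networks. We do not address whether training produces rainbow networks.

**Sharpness of the rates.** The exponents are optimal in the worst case, and particular networks can converge faster. We have not determined the exact logarithmic factors, or the optimal hidden-layer exponent within the Gaussian class.

**Depth and activation.** The constants grow exponentially with the depth. Theorem 4 uses a second derivative of $\sigma$, and we do not know whether its rate holds for ReLU. Theorem 2 does cover ReLU.

## A Auxiliary results

**Proposition 2 (properties of the distances).**

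1. *Both $d_B$ and $d_H$ satisfy the triangle inequality.*
2. *For Hilbert–Schmidt operators $X,Y$ between the same spaces,*
$$d_H(XX^*,YY^*)\le\|X-Y\|_{\rm op},\qquad d_B(XX^*,YY^*)\le\|X-Y\|_{\rm HS}.$$
*The second inequality is an equality if $X^*Y$ is self-adjoint and positive semi-definite, which we write as $X^*Y\succeq0$.*
3. *For $T,T'\succeq0$, both distances between $T+T'$ and $T$ are at most $(\operatorname{tr}T')^{1/2}$.*
4. *Procrustes alignments exist, and each of them satisfies $[u]^*[Au']\succeq0$.*

*Proof.* Part 1 is immediate for $d_H$. For $d_B$ it holds because $d_B$ is the quadratic Wasserstein distance between centred Gaussian measures (Masarotto et al., 2019).

In part 2, the first inequality follows from $\langle g,XX^*g\rangle^{1/2}=\|X^*g\|$. For the second, polar decomposition gives
$$\|(XX^*)^{1/2}(YY^*)^{1/2}\|_1=\|X^*Y\|_1\ge\operatorname{tr}X^*Y,$$
with equality if $X^*Y\succeq0$. Part 3 is part 2 for the block rows $X=(T^{1/2},T'^{1/2})$ and $Y=(T^{1/2},0)$.

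For part 4, take a singular value decomposition $[u]^*[u']=\sum_is_i\,a_ib_i^*$ with $s_i>0$. Minimising $\|Au'-u\|_2$ means maximising $\sum_is_i\langle Ab_i,a_i\rangle$. The maximisers are the isometries with $Ab_i=a_i$ for all $i$. For these, $[u]^*[Au']=[u]^*[u']A^*=\sum_is_i\,a_ia_i^*$. ∎

Parts 2 and 4 give (2). We also use two published results.

**Noncommutative Khintchine inequality** (Lust-Piquard and Pisier, 1991; see Rudelson, 1999). Let $B_i$ be self-adjoint operators on a space of dimension at most $m$, and let $\epsilon_i$ be independent uniform signs. For $p\ge\max(2,\log m)$,
$$\Big(\mathbb E\Big\|\sum_i\epsilon_iB_i\Big\|_{\rm op}^p\Big)^{1/p}\le C\sqrt p\,\Big\|\sum_iB_i^2\Big\|_{\rm op}^{1/2}. \tag{12}$$

**Uniform bound for the squared loss** (Srebro et al., 2010, Theorem 1). Let $f$ and all functions in a class $\mathcal F$ be bounded by $b$. Let $\mathcal R_n$ bound the Rademacher complexity of $\mathcal F$ on every set of $n$ points, and let $P_n$ be the empirical measure of $n$ independent inputs. With probability at least $1-1/n$, every $h\in\mathcal F$ satisfies
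$$\int(h-f)^2dP\le2\int(h-f)^2dP_n+C\Big(\mathcal R_n^2\log^3n+\frac{b^2\log n}n\Big). \tag{13}$$

## B Proofs of Section 3

### Proof of Proposition 1

Put $X=[u]$ and $Y=[Au']$. Then $X^*Y\succeq0$, and $\big|\|X^*g\|-\|Y^*g\|\big|\le\delta\|g\|$ for all $g$. In this proof, the norm of an operator is its operator norm.

*Step 1 (a linear equation at the midpoint).* Let $Z=(X+Y)/2$, $E=(X-Y)/2$ and $e=\|E\|$. We have
$$X^*Y=(Z^*Z-E^*E)+(E^*Z-Z^*E).$$
The first bracket is self-adjoint and the second is skew-adjoint. Hence $Z^*E=E^*Z$, and $\|Ev\|\le\|Zv\|$ for all $v$.

Take the polar decomposition $Z=SV$ with $S=(ZZ^*)^{1/2}$, and put $F=EV^*$. Since $E$ vanishes on $\ker Z$, we have $E=FV$ and $\|F\|=e$. Using $S=ZV^*=VZ^*$, we obtain
$$SF=F^*S,\qquad \|Fg\|\le\|Sg\|. \tag{14}$$
Define $D=\frac12(XX^*-YY^*)=EZ^*+ZE^*=FS+SF^*$. By (14),
$$FS^2+S^2F=DS. \tag{15}$$

*Step 2 (the size of $D$).* For every $g$,
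$$|\langle g,Dg\rangle|\le\tfrac12\delta\|g\|\big(\|X^*g\|+\|Y^*g\|\big)\le\delta\|g\|\big(\|Sg\|+e\|g\|\big).$$
Apply this to $g+h$ and $g-h$ for unit vectors $g,h$, polarise, and rescale. For all $g,h$, this gives
$$|\langle g,Dh\rangle|\le\delta\big(\|Sg\|\|h\|+\|g\|\|Sh\|+2e\|g\|\|h\|\big). \tag{16}$$

*Step 3 (corners).* Write $\Pi_I$ for the spectral projection of $S$ onto an interval $I$. Fix $s>0$ and put
$$G=\Pi_{[0,2s)}F\,\Pi_{[s,\infty)},\qquad R=\Pi_{[0,2s)}D\,S^{-1}\Pi_{[s,\infty)}.$$
By (16), $\|R\|\le\delta(3+2e/s)$. Equation (15) gives $GS^2+S^2G=RS^2$, which we rewrite as
$$G=RS^2(S^2+2s^2)^{-1}-(S^2-2s^2)\,G\,(S^2+2s^2)^{-1}.$$
Here $\|(S^2-2s^2)\Pi_{[0,2s)}\|\le2s^2$ and $\|\Pi_{[s,\infty)}(S^2+2s^2)^{-1}\|\le1/(3s^2)$. Thus $\|G\|\le\|R\|+\frac23\|G\|$, and
$$\|\Pi_{[0,2s)}F\,\Pi_{[s,\infty)}\|\le9\delta+6\delta e/s. \tag{17}$$
The corner $\Pi_{[0,s)}F\Pi_{[s,\infty)}$ and the diagonal block $\Pi_{[s,2s)}F\Pi_{[s,2s)}$ are compressions of $G$, so they obey the same bound. So does the opposite corner, because (14) gives
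$$\Pi_{[s,\infty)}F\,\Pi_{[0,s)}=\big(S^{-1}\Pi_{[s,\infty)}\big)\big(\Pi_{[0,s)}F\,\Pi_{[s,\infty)}\big)^*\big(S\,\Pi_{[0,s)}\big),$$
and the outer factors have norms at most $1/s$ and $s$.

*Step 4 (halving).* Put
$$\ell=\big\lceil\log_2\log_2(2+\|X\|/\delta)\big\rceil,\qquad r=12(\ell+1)\delta,\qquad \beta=9\delta+6\delta e/r.$$
Consider the $2^\ell$ intervals $[0,r)$ and $[2^{k-1}r,2^kr)$, for $1\le k<2^\ell$. They cover the spectrum of $S$, since
$$2^{2^\ell-1}r\ge6(2\delta+\|X\|)>\|X\|+\delta\ge\|S\|.$$
We claim that $\|\Pi_IF\Pi_I\|\le r+(i+1)\beta$ whenever $I$ is a union of $2^i$ consecutive intervals.

For $i=0$, use (14) on the first interval and Step 3 on the others. For $i\ge1$, split $I$ into its two halves at a point $s\ge r$, and view $\Pi_IF\Pi_I$ as a $2\times2$ block operator. Its diagonal part has norm at most $r+i\beta$ by induction. The norm of its off-diagonal part is the larger of the norms of its two blocks, which is at most $\beta$ by Step 3. This proves the claim.

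Taking $i=\ell$ gives
$$e\le r+(\ell+1)\beta=21(\ell+1)\delta+e/2.$$
Hence $\|X-Y\|=2e\le84(\ell+1)\delta$, which implies (6).

*Step 5 (sharpness).* Let $Y=\operatorname{diag}(y_1,\dots,y_N)$ with $y_i=2^{-i}$. Define matrices with zero diagonal by
$$\mathsf H_{ij}=\frac1{i-j},\qquad \Omega_{ij}=-\mathsf H_{ij}\frac{y_i+y_j}{y_i^2+y_j^2},\qquad Q=\mathsf H+Y\Omega.$$
Hilbert's inequality gives $\|\mathsf H\|\le\pi$. The matrix $\Omega$ is skew-symmetric, with $\|\Omega\|\le N2^N\le4^N$. Moreover,
$$Q_{ij}=\frac{y_j(y_j-y_i)}{(i-j)(y_i^2+y_j^2)}\in[0,1],\qquad Q_{ij}\ge\frac2{5(i-j)}\quad\text{for }i>j.$$
Thus $YQ$ is symmetric. Testing on the all-ones vector gives $c\log N\le\|Q\|\le N$.

Put $t=2^{-5N}$ and $X=Y+tQ$. Then $X^\top Y=Y^2+tYQ$ is positive definite. View $X$ and $Y$ as the operators of two feature maps on an $N$-point space. Their unique Procrustes alignment is the identity, with error $\|X-Y\|\ge ct\log N$. The orthogonal matrix $\exp(t\Omega)$, however, satisfies
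$$\|X-Y\exp(t\Omega)\|\le t\|\mathsf H\|+t^2\|\Omega\|^2/2\le4t.$$
So $\delta=4t$ is admissible, and $\log N$ is of order $\log\log(1/\delta)$. ∎

### Proof of Lemma 1

In Steps 1 and 2 we assume that $\|\xi\|\le B$.

*Step 1 (the distance $d_H$).* Put $p=\log m$ and $t_0=B^2p/m$. For $t\ge t_0$, let $\zeta_i=(T+t)^{-1/2}\xi_i$ and
$$\Delta_t=\big\|(T+t)^{-1/2}(\hat T-T)(T+t)^{-1/2}\big\|_{\rm op}.$$
Since $\|\zeta_i\|^2\le B^2/t$ and $\mathbb E[\zeta_i\otimes\zeta_i]\preceq I$,
$$\Big\|\sum_i(\zeta_i\otimes\zeta_i)^2\Big\|_{\rm op}\le\frac{B^2m}t(1+\Delta_t).$$
Symmetrise, and apply (12) in the span of the $\zeta_i$. The finite number $a=(\mathbb E\Delta_t^p)^{1/p}$ then satisfies $a\le C\sqrt{t_0/t}\,\sqrt{1+a}$. As $t\ge t_0$, it follows that $a\le C\sqrt{t_0/t}$.

Let $t_k=2^kt_0$ for $0\le k\le\lceil\log_2m\rceil$, and let $U=\max_k\sqrt{t_k}\,\Delta_{t_k}$. Bounding $U^p$ by a sum gives
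$$\mathbb EU^2\le C(2+\log_2m)^{2/p}\,t_0\le Ct_0.$$
For a unit vector $g$, put $v=\langle g,Tg\rangle\le B^2$ and $\hat v=\langle g,\hat Tg\rangle$. Let $t$ be the smallest $t_k$ with $t_k\ge v$. Then $|\hat v-v|\le\Delta_t(v+t)\le2U\sqrt t$.

If $t>t_0$, then $t<2v$ and $|\sqrt{\hat v}-\sqrt v|\le|\hat v-v|/\sqrt v\le3U$. If $t=t_0$, then $|\sqrt{\hat v}-\sqrt v|\le|\hat v-v|^{1/2}\le U+\sqrt{t_0}$. Therefore
$$\mathbb E\,d_H(\hat T,T)^2\le CB^2\,\frac{\log m}m. \tag{18}$$

*Step 2 (the distance $d_B$).* Let $g$ be a unit eigenvector of $T$ with eigenvalue $\lambda$, and put
$$z=(\hat T^{1/2}-T^{1/2})g=(\hat T^{1/2}-\sqrt\lambda)g.$$
Then $\|z\|^2\le\langle g,\hat Tg\rangle+\lambda$, so $\mathbb E\|z\|^2\le2\lambda$. Also $(\hat T^{1/2}+\sqrt\lambda)z=(\hat T-T)g$. For $\lambda>0$, this gives
$$\mathbb E\|z\|^2\le\frac{\mathbb E\|(\hat T-T)g\|^2}\lambda\le\frac{\mathbb E[\|\xi\|^2\langle\xi,g\rangle^2]}{m\lambda}\le\frac{B^2}m.$$
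Sum over an orthonormal eigenbasis and use Proposition 2(2):
$$\mathbb E\,d_B(\hat T,T)^2\le\mathbb E\|\hat T^{1/2}-T^{1/2}\|_{\rm HS}^2\le\frac{NB^2}m+2\sum_{k>N}\lambda_k(T). \tag{19}$$

*Step 3 (truncation).* If $q=\infty$, take $B=M$. Otherwise replace $\xi$ by $\xi\mathbf 1\{\|\xi\|\le B\}$. This does not increase any eigenvalue of $T$. By Proposition 2(3), it moves each of $T$ and $\hat T$ by a mean squared distance of at most
$$\mathbb E\big[\|\xi\|^2\mathbf 1\{\|\xi\|>B\}\big]\le M^qB^{2-q}.$$
For $B=M\tau^{-1/q}$, both $M^qB^{2-q}$ and $B^2\tau$ equal $M^2\tau^\gamma$. Take $\tau=\log m/m$ in (18) and $\tau=N/m$ in (19). The triangle inequality gives (7) and (8). ∎

### Proof of Lemma 2

Since $\sigma$ is $K$-Lipschitz,
$$\|\hat\phi_j-\tilde\phi_j\|_2^2\le\frac{K^2}{m_j}\sum_i\mathbb E_x\langle w_{j,i},e_{j-1}(x)\rangle^2\le K^2\|e_{j-1}\|_{\rm op}^2\cdot\frac1{m_j}\sum_i\|w_{j,i}\|^2.$$
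The weights of layer $j$ are independent of $e_{j-1}$, and $\mathbb E\|w_{j,i}\|^2\le K^2$. ∎

### Proof of Corollary 1

Take $N=\lceil m^{\gamma/(\gamma+\alpha-1)}\rceil$ in (4). Both $(N/m_j)^\gamma$ and $\sum_{k>N}k^{-\alpha}$ are $O(m^{-\eta})$. So is $\varepsilon_m$, because $\eta<\gamma$. ∎

### Proof of Theorem 3

*Part 1.* Let $x=1\in\mathbb R$. Let $w=m^{1/q}$ with probability $1/m$, and $w=0$ otherwise. The only nonzero eigenvalue is $\|\phi_1(1)\|^2=m^{-\gamma}\le1$. Take $\theta=\phi_1(1)/\|\phi_1(1)\|$, so that $f_\theta(1)^2=m^{-\gamma}$. With probability $(1-1/m)^m\ge1/4$, all sampled weights vanish, and then $\hat f_\theta=0$.

*Part 2.* Put
$$N=\lfloor m^{\gamma/(\gamma+\alpha-1)}\rfloor\le m,\qquad B=(m/N)^{1/q},\qquad s=2\lceil\log_2m\rceil.$$
Let $x=\epsilon/\sqrt{2s}$, with $\epsilon$ uniform on $\{-1,1\}^{2s}$. Choose distinct sets $S_1,\dots,S_N\subset\{1,\dots,2s\}$ of size $s$. Let $\pi_1$ give mass $1/m$ to each vector $v_l=B\mathbf 1_{S_l}/\sqrt s$, and the remaining mass to $0$. Then $\|w\|$ has $L^q$ norm one.

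The operator $T_{\phi_1}$ has rank at most $N$. Its trace is at most $NB^2/m=(N/m)^\gamma\le N^{1-\alpha}$. Thus $\lambda_{1,k}\le N^{1-\alpha}/k\le k^{-\alpha}$ for $k\le N$, and the remaining eigenvalues vanish.

Let $\xi_l=\sigma(\langle v_l,\cdot\rangle)$ and $\chi_l=\prod_{i\in S_l}\epsilon_i$. The functions $\chi_l$ are orthonormal. For $l'\ne l$ we have $\langle\chi_l,\xi_{l'}\rangle=0$, because $S_l$ contains a coordinate on which $\xi_{l'}$ does not depend.

To compute $\langle\chi_l,\xi_l\rangle$, note that for an even integer $z$,
$$\mathbb E_\epsilon\big[\epsilon_1\epsilon_2\,\sigma(\epsilon_1+\epsilon_2+z)\big]=\tfrac14\big(\sigma(z+2)-2\sigma(z)+\sigma(z-2)\big)=\tfrac12\mathbf 1\{z=0\}.$$
Apply this to two coordinates of $S_l$, with $z$ the sum of the other $s-2$. The product of those $s-2$ signs is constant on the event $z=0$, which has probability at least $c/\sqrt s$. Since $\langle v_l,x\rangle=\frac B{s\sqrt2}\sum_{i\in S_l}\epsilon_i$, we obtain $\langle\chi_l,\xi_l\rangle^2\ge cB^2/s^3$.

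If $v_l$ is not sampled, then $[A\hat\phi_1]^*\chi_l=0$ for every linear map $A$. On the other hand, $\|[\phi_1]^*\chi_l\|^2=\langle\chi_l,\xi_l\rangle^2/m$. Each $v_l$ is missed with probability at least $1/4$. Summing over the missed indices gives
$$\mathbb E\inf_A\|A\hat\phi_1-\phi_1\|_2^2\ge\frac{cNB^2}{4ms^3}=\frac c{4s^3}\Big(\frac Nm\Big)^\gamma\ge\frac{c'm^{-\eta}}{\log^3m}.\qquad∎$$

### Proof of Corollary 2

Define $\delta_j,\delta_j'$ for the two networks as in Section 3.1, and put $\delta=\delta_j+\delta_j'$. Then $d_H(\hat\phi_j,\hat\phi_j')\le\delta$ and $\|\hat\phi_j\|_{\rm op}\le\|\phi_j\|_{\rm op}+\delta$. Proposition 1 gives
$$\|O\hat\phi_j'-\hat\phi_j\|_{\rm op}\le C\delta\log\log m.$$
Now apply (11). In the setting of Theorem 4, Appendix C proves (11) with $a_m=\log^2m/m$. ∎

### Proof of Corollary 3

The infinite-width network does not depend on the input law, and the constant in Theorem 2 depends on that law only through $K$. Applying the theorem to $P_n$, conditionally on the sample, gives $\mathbb E\int(\hat f_\theta-f_\theta)^2dP_n\le C\varepsilon_m$.

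Define the classes
$$\mathcal F_0=\{\langle v,\cdot\rangle:\|v\|\le M\},\qquad
\mathcal F_j=\Big\{\sum_ia_i\,\sigma\circ h_i:\ \sum_i|a_i|\le M,\ h_i\in\mathcal F_{j-1}\Big\}.$$
For every isometry $A_j$, the vector $m_j^{-1/2}A_j^*w$ has $\ell^1$ norm at most $\|w\|$. Hence $\hat f_\theta\in\mathcal F_J$, whatever the sample.

The class $\mathcal F_J$ and the function $f_\theta$ are bounded by a constant depending on $K,J,M$. The contraction and convex-hull rules for Rademacher complexity (Bartlett and Mendelson, 2002) give
$$\mathcal R_n(\mathcal F_0)\le Cn^{-1/2},\qquad \mathcal R_n(\mathcal F_j)\le C\big(\mathcal R_n(\mathcal F_{j-1})+n^{-1/2}\big).$$
So $\mathcal R_n(\mathcal F_J)\le Cn^{-1/2}$, and (13) proves the claim. Its exceptional event contributes $O(1/n)$ to the expectation. ∎

## C The standard initialisation

The following lemma takes the place of Lemma 2.

**Lemma 3.** *Let $\sigma$ and $\sigma'$ be $K$-Lipschitz. Let $u,u'$ be feature maps into the same space, with $\|u(x)\|\le b$ for all $x$, and put $\rho^2=\mathbb E_x(\|u(x)\|-\|u'(x)\|)^2$. Then*
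$$\|\Gamma(u)-\Gamma(u')\|_{\rm op}\le K\sqrt{1+b^2}\,\big(\|u-u'\|_{\rm op}+\rho\big)+K\rho.$$

*Proof.* *Step 1 (equal norms).* Rescale $u'(x)$ to have norm $\|u(x)\|$, replacing it by $u(x)$ where it vanishes. In the norm $\|\cdot\|_2$, this moves $u'$ by $\rho$ and $\Gamma(u')$ by at most $K\rho$. We may therefore assume that $\|u(x)\|=\|u'(x)\|=s(x)$ and $\rho=0$. Points with $s(x)=0$ contribute nothing. Elsewhere put $a=u/s$ and $a'=u'/s$.

*Step 2 (tensor products).* For any feature map $v$, expanding $v$ in an orthonormal basis gives
$$\big\|\mathbb E_x[(u-u')\otimes v]\big\|^2=\sum_l\big\|[u-u']^*v_l\big\|^2\le\|u-u'\|_{\rm op}^2\,\|v\|_2^2. \tag{20}$$

*Step 3 (Hermite expansion).* Write $\sigma(sz)=\sum_nc_n(s)h_n(z)$ in the orthonormal Hermite polynomials. For a standard Gaussian $z$ and $s\le b$,
$$\sum_nn^2c_n(s)^2=s^2\,\mathbb E\sigma'(sz)^2+s^4\,\mathbb E\sigma''(sz)^2\le K^2(1+b^2)s^2. \tag{21}$$
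For unit vectors $a,a'$ we have $\mathbb E[h_n(\mathcal W(a))h_k(\mathcal W(a'))]=\mathbf 1\{n=k\}\langle a,a'\rangle^n$. Hence, for a unit vector $g\in L^2(P)$,
$$\big\|[\Gamma(u)-\Gamma(u')]^*g\big\|^2=\sum_{n\ge1}\big\|\mathbb E_x\big[g\,c_n(s)\,(a^{\otimes n}-a'^{\otimes n})\big]\big\|^2.$$
The difference $a^{\otimes n}-a'^{\otimes n}$ telescopes into $n$ terms. Each is a tensor product of $(u-u')/s$ with $n-1$ unit vectors. By (20), the sum is at most
$$\|u-u'\|_{\rm op}^2\;\mathbb E_x\Big[g^2\sum_n\frac{n^2c_n(s)^2}{s^2}\Big].$$
Now use (21) and take the supremum over $g$. ∎

### Proof of Theorem 4

Constants depend only on $K$ and $J$. Put $a_m=\log^2m/m$, $\psi_j=A_j\hat\phi_j$ and $e_j=\psi_j-\phi_j$, with $\psi_0=\phi_0$. By induction, $\|\phi_j(x)\|\le C$ and $\mathbb E\|\hat\phi_j(x)\|^2\le C$ for all inputs $x$.

*Step 1 (sampling).* Condition on the first $j-1$ layers. The neurons of layer $j$ are independent copies of $\xi=\sigma(\langle z,\hat\phi_{j-1}(\cdot)\rangle)$, where $z$ is a standard Gaussian vector. Since $\psi_{j-1}$ and $\hat\phi_{j-1}$ have the same kernel, the conditional mean of $\xi\otimes\xi$ is $T_{\Gamma(\psi_{j-1})}$.

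By Minkowski's inequality, $\|\xi\|_{L^2(P)}$ has conditional $L^q$ norm at most $C\sqrt q\,(1+\|\hat\phi_{j-1}\|_2)$. Apply (7) with $q=2\log m$ and remove the conditioning:
$$\mathbb E\,d_H\big(\hat\phi_j,\Gamma(\psi_{j-1})\big)^2\le Ca_m. \tag{22}$$

*Step 2 (norms).* For a standard Gaussian scalar $z$, let $\nu(s)=(\mathbb E\sigma(sz)^2)^{1/2}$. This function is $K$-Lipschitz, and $\|\phi_j(x)\|=\nu(\|\phi_{j-1}(x)\|)$. The argument of Step 1, with $P$ replaced by the point mass at $x$, gives
$$\mathbb E\big(\|\hat\phi_j(x)\|-\nu(\|\hat\phi_{j-1}(x)\|)\big)^2\le Ca_m.$$
Put $\rho_j^2=\mathbb E_x(\|\psi_j(x)\|-\|\phi_j(x)\|)^2$. Since $\|\psi_j(x)\|=\|\hat\phi_j(x)\|$, induction on $j$ yields $\mathbb E\rho_j^2\le Ca_m$.

*Step 3 (induction).* By Lemma 3,
$$d_H\big(\Gamma(\psi_{j-1}),\phi_j\big)\le\|\Gamma(\psi_{j-1})-\Gamma(\phi_{j-1})\|_{\rm op}\le C\big(\|e_{j-1}\|_{\rm op}+\rho_{j-1}\big).$$
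Together with (22) and Step 2, this proves the recursion (10) for the present $a_m$. Inequality (9) holds unchanged. Hence (11) holds, and (5) follows from (9). ∎
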